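\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\refine}{\textup{\textsc{Refine}}}
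\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{The Limits of $\sqrt{K}$ Regret in Adversarial MDPs\\ with Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning with a fixed unknown transition and adversarial losses that are linear in known features. \citet{lwz24} obtained $\otil(\sqrt K)$ regret over $K$ episodes when the transition is also linear and the adversary is oblivious. We determine how far these two assumptions can be removed. We construct a class of deterministic two-step MDPs in which every fixed loss can be learned with regret $2\sqrt K$, yet an adaptive adversary forces regret $\Omega(K^{5/8})$, even under full information. The example is the worst possible. For \emph{every} class of transitions in which fixed losses can be learned with $\sqrt K$ regret, we give an algorithm that observes only the total loss of each episode and has regret $\otil(K^{5/8})$ against adaptive adversaries and $\otil(\sqrt K)$ against oblivious ones.
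\end{abstract}

\section{Introduction}
We consider online learning in a Markov decision process (MDP) whose transition is unknown and whose losses are adversarial and linear in known features. The first $\otil(\sqrt K)$ regret bound under bandit feedback is due to \citet{lwz24}. They assume that the transition is linear in the same features and that the adversary is oblivious. Their starting point, shared with \citet{kong24}, is that the loss of a policy $\pi$ is linear in its expected feature vector $\phi^\pi$. The learner therefore faces a linear bandit with an unknown action set. This view needs only linear losses. Linearity of the transition is used afterwards, to estimate all the vectors $\phi^\pi$ during learning.

The exponent $1/2$ cannot be lowered, so we ask how far the assumptions can be weakened. The weakest possible assumption on the transition is that each \emph{fixed and known} linear loss can be learned with $\sqrt K$ regret. Obliviousness looks like a technicality, since ordinary linear bandits admit $\sqrt K$ regret against adaptive adversaries. One may thus hope for $\sqrt K$ regret against adaptive adversaries under the weakest assumption alone. We show that this is false, and we find the correct rates. The table gives them for the worst class of transitions, up to factors polynomial in the dimension, the horizon and $\log K$.
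\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Regret for each fixed loss & Oblivious adversary & Adaptive adversary\\\hline
$K^{1/2}$ & $K^{1/2}$ & $K^{5/8}$\\
$K^{\alpha}$, \ $\frac12\le\alpha<1$ & $K^{\alpha}$ & $K^{(2+\alpha)/(5-2\alpha)}$
\end{tabular}
\end{center}

\paragraph{A $K^{5/8}$ lower bound.} In our example (Section~\ref{sec:lower}), a good policy can be found only by trying a long chain of policies, each of which has an unknown feature. The adversary correlates the loss with the feature of the next policy on the chain, while the loss sequence looks like fair coin flips to the learner. The bound holds under full information and against a fixed comparator. When the action set is known, adaptivity gives the adversary no advantage in that setting.

\paragraph{Matching upper bounds.} We convert any algorithm for fixed losses into one for adversarial losses (Section~\ref{sec:upper}). The conversion never estimates the feature of a policy before playing it. Against oblivious adversaries, it extends the $\sqrt K$ rate of \citet{lwz24} to every class of transitions for which that rate is possible at all. Against adaptive adversaries, it shows that no example improves on the exponent $5/8$.

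\medskip
Our results concern the dependence on $K$. The hard instance is not a low-dimensional linear MDP, and we do not claim that adaptivity hurts in linear MDPs. Our dependence on the dimension is much worse than that of algorithms designed for linear MDPs, and we do not analyze running time.

\subsection{Related Work}
\paragraph{Adversarial MDPs.} After the works of \citet{luo21}, \citet{kong24} and \citet{lwz24} on linear MDPs, polynomial-time $\sqrt K$ algorithms were given by \citet{lwzhou26} and \citet{kulkarni26}. Both keep linear transitions and an oblivious adversary. The lower bound known for that model is $\Omega(dH^{3/2}\sqrt K)$ for dimension $d$ and horizon $H$, and it uses a fixed loss \citep{zhou21}. Beyond linear transitions, \citet{lwz25a} give bounds that scale with the log-size of a model class. \citet{lwz25b} give sublinear model-free bounds for linear losses in bilinear classes and in Bellman-complete coverable MDPs. We know of no earlier reduction that assumes only learnability of fixed losses, and of no earlier polynomial gap between oblivious and adaptive losses under a fixed transition.

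\paragraph{Online Linear Optimization with Oracles.} For a known action set under full information, adaptive adversaries are no stronger than oblivious ones \citep[Chapter~4]{cbl06}. Under bandit feedback, $\sqrt K$ regret remains achievable \citep{lee20}. The reductions of \citet{kv05} and \citet{ito19} call an optimization oracle that is free and returns exact vectors. In our problem the oracle has to be executed in the environment, and each of its steps suffers the adversary's loss. The closest algorithm to ours is that of \citet{lwzhou26}. We take its outer loop: continuous exponential weights on a shrinking outer approximation, which follows \citet{ito19}, with a bias correction that goes back to \citet{lee20} and \citet{zl22}. Their inner loop relies on linear transitions to certify feature estimates, and ours is different.

\section{Preliminaries}
\textbf{MDPs with Linear Losses.} An episodic MDP has a fixed initial state and a transition $P$ from a known class $\calP$, on which we impose no structure. A known map sends each trajectory to a vector $\Phi\in\Ball$, the Euclidean unit ball of $\R^n$. We write $\phi^\pi=\E^{P,\pi}[\Phi]$. Finite mixtures of policies count as policies. Let $\calX\subseteq\Ball$ be the closure of $\{\phi^\pi\}_\pi$. This set is convex and depends on the unknown $P$.

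In episode $k$, the adversary picks $\theta_k\in\Ball$ and the learner simultaneously picks $\pi_k$. The learner observes its trajectory and the loss $\ip{\theta_k}{\Phi}$ of that trajectory. Under \emph{full information} it also observes $\theta_k$. The adversary knows $P$. An \emph{oblivious} adversary fixes all $\theta_k$ in advance, and an \emph{adaptive} one may use episodes $1,\dots,k-1$.

\begin{definition}[Regret]
$\calR_K=\E\big[\sum_{k=1}^K\ip{\theta_k}{\phi^{\pi_k}}-\min_{x\in\calX}\sum_{k=1}^K\ip{\theta_k}{x}\big]$.
\end{definition}

In \citet{lwz24}, the loss at step $h\le H$ is $\ip{\phi(s,a)}{\theta_{k,h}}$ with $\|\phi\|_2\le1$ and $\|\theta_{k,h}\|_2\le\sqrt d$. This is the case $n=dH$ and $\Phi=H^{-1/2}(\phi(s_h,a_h))_{h\le H}$, with all losses divided by $H\sqrt d$.

\paragraph{Notation.} We write $\|w\|_\Sigma=\sqrt{w^\top\Sigma w}$ and $(x)_+=\max\{x,0\}$. A set of episodes used as a subscript denotes a sum, as in $\theta_I=\sum_{k\in I}\theta_k$. The notation $\otil$ hides powers of $\log(2nK)$.

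\subsection{Planners}
The next definition replaces the assumption of linear transitions.
\begin{definition}[Planner]
An $(N,R)$-planner for $\calP$ is an algorithm that receives any $c\in\Ball$ and, for every $P\in\calP$, satisfies $\calR_N\le R$ when $\theta_1=\dots=\theta_N=c$.
\end{definition}
A planner knows its loss and has only the transition to learn. Any learner with regret $R$ against oblivious adversaries is a $(K,R)$-planner, so the existence of a planner is necessary.

\section{Lower Bound against Adaptive Adversaries}\label{sec:lower}
This section shows that a $\sqrt K$ planner does not suffice when the adversary is adaptive.

\subsection{Construction Ideas}
Let $\calX$ be a thin triangle. The two ends of its base are known policies. The apex is better than the base by $\Delta$, but it can be found only by following a chain of $M$ policies, each a copy of a random end of the base. A fixed loss either prefers an end of the base, in which case the chain is irrelevant, or is nearly constant on the triangle, in which case the chain costs $O(\Delta M)$. So $\Delta=M^{-1/2}$ gives $\sqrt K$ regret for every fixed loss.

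An adaptive adversary knows which link comes next and can tilt the loss against it. A visible tilt would backfire, because the learner could wait and profit from the other end of the base. The adversary therefore leaks the hidden end through a simple random walk. This keeps a correlation of $1/r$ for about $r^2$ episodes and offers nothing to profit from. A learner that finishes the chain has $K/M$ episodes per link, so it pays about $M\sqrt{M/K}$. A learner that does not finish pays about $\Delta K$. The two costs balance at $M=K^{3/4}$, where they equal $K^{5/8}$.

\subsection{The Transition Class}
Fix $\alpha\in[\frac12,1)$ and set
\[
M=\big\lceil K^{3/(5-2\alpha)}\big\rceil\le K,\qquad \Delta=M^{\alpha-1},\qquad r=\big\lceil2\sqrt{K/M}\big\rceil .
\]
The MDP has two layers and deterministic transitions. At the initial state there are two actions $\oplus,\ominus$ and $2K^3$ further actions, called \emph{addresses}. A member of the class $\calP_\alpha$ is specified by signs $\sigma_1,\dots,\sigma_M\in\{\pm1\}$ and distinct addresses $a_1,\dots,a_{M+1}$, of which $a_1$ is fixed and public. The vector $\Phi\in\R^2$ depends only on the second state:
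\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
First action & Second state & $\sqrt2\,\Phi$\\\hline
$\oplus$, $\ominus$ & $+$, $-$ & $(1,1)$, $(1,-1)$\\
$a_i$ for $i\le M$ (the $i$-th \emph{link}) & $(\sigma_i,a_{i+1})$ & $(1,\sigma_i)$\\
$a_{M+1}$ & goal & $(1-\Delta,0)$\\
any other address & null & $(1,0)$
\end{tabular}
\end{center}
Playing a link reveals the next address. The class is easy whenever the learner is told the loss.

\begin{lemma}\label{lem:easy}
For every $N$, the class $\calP_\alpha$ has an $(N,2N^\alpha)$-planner. The same regret bound holds if the loss changes arbitrarily but is announced before each episode.
\end{lemma}

\subsection{The Adversary}
The adversary plays $\theta_k=(1,\xi_k)/\sqrt2$ with $\xi_k\in\{-1,0,1\}$, so all losses lie in $[0,1]$. It keeps a \emph{frontier} $i$, which starts at $1$ and increases after each episode in which the learner plays the link $a_i$. It also keeps numbers $\mu_1,\dots,\mu_M$, initially zero. If $i=M+1$ or $|\mu_i|=1$, it sets $\xi_k=0$. Otherwise it draws $\xi_k\in\{\pm1\}$ and updates $\mu_i$ by
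\begin{equation}\label{eq:adv}
\Pr(\xi_k=\xi)=\frac{1+\sigma_i(\mu_i+\xi/r)}{2(1+\sigma_i\mu_i)},\qquad \mu_i\leftarrow\mu_i+\xi_k/r .
\end{equation}
This is the splitting of beliefs from repeated games with incomplete information \citep{am95}. Its use to keep a posterior moving for as long as possible goes back to \citet{mz77}. The proofs of Lemma~\ref{lem:easy} and of the next theorem are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $\alpha\in[\frac12,1)$, every $K$ and every learner with full information, there are $P\in\calP_\alpha$ and an adaptive adversary such that
\[
\calR_K\ \ge\ \tfrac1{24}\,K^{\frac{2+\alpha}{5-2\alpha}}-2 .
\]
The bound holds against the fixed policy $a_{M+1}$. For $\alpha=\frac12$, the exponent is $\frac58$.
\end{theorem}

Replacing the first layer by a binary tree gives the same result with two actions and horizon $O(\log K)$. The example also shows that accurate feature estimation, the main tool of \citet{lwz24}, is unavailable in general. Under a fixed loss and random signs, each link's feature is a fair coin until it is played. Following the chain therefore accumulates a prediction error of order $M\ge K^{3/4}$.

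\section{Rate-Optimal Algorithm for General Transitions}\label{sec:upper}
We now assume an $(N,R)$-planner with $R\ge\sqrt N$, where $N=\lceil K/W\rceil$ and $W\in[1,K]$. Against oblivious adversaries we take $W=1$. With $C$ a large absolute constant, define
\begin{gather*}
\iota=\lceil C\ln(2nK)\rceil,\qquad m=n+1,\qquad \kappa=2n+4,\qquad \Lambda=10\kappa^3,\qquad D=200\kappa^2\Lambda,\\
\rho=1/(2\Lambda K),\qquad T_\epsilon=\lceil20\kappa\iota R/\epsilon\rceil .
\end{gather*}

\subsection{Solution Ideas}
We run exponential weights on a convex set that contains $\calX$, and we freeze its mean $z$ for a whole epoch. During the epoch, the planner searches for policies that realize $z$ and some nearby points with increasing accuracy. This raises two difficulties.

First, the search restarts in every epoch, and there may be many epochs. We make each epoch pay for itself. The learner bets on the drift of the losses around $z$, and an epoch ends only when the bets have won a large amount or a constant fraction of the weight has been cut away.

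Second, the planner may play policies far from $z$, whose adversarial loss is uncontrolled. We keep its total displacement small in a norm whose unit ball the learner can bet on, and we execute its steps at random times. They are then expensive only if the losses drift, and in that case the bets win. Against an oblivious adversary, one random delay hides a whole sequence of steps. Against an adaptive one, each step needs its own delay, which produces the exponent $5/8$.

\subsection{Frames and Their Refinement}
Fix a log-concave distribution $\nu$ on $2\Ball$ with mean $z$ and covariance $\Sigma\succ0$.

\begin{definition}[Frame]
A frame of accuracy $\epsilon$ consists of a positive definite matrix $V$ with columns $v_1,\dots,v_n$, an affine function $f$, and a policy $p_y$ for each $y\in\{z,z\pm v_1,\dots,z\pm v_n\}$. It is \emph{valid} if
\begin{itemize}
\item[\textup{(F1)}] $\|\phi^{p_y}-y\|_2\le2\kappa\epsilon$ for each such $y$;
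\item[\textup{(F2)}] $f(z)\le1$, $\|\nabla f\|_2\le1/\epsilon$, and $\|V^{-1}(x-z)\|_1\le\Lambda f(x)$ for all $x\in\calX$;
\item[\textup{(F3)}] $\|w\|_\Sigma\le\Lambda\|Vw\|_\infty$ for all $w\in\R^n$.
\end{itemize}
\end{definition}
The \emph{trivial frame} has $V=I$, $f\equiv1$ and arbitrary policies. It is valid with accuracy $1$. Property (F2) bounds a norm by an affine function, so the total displacement of a sequence of policies can be monitored from one trajectory per policy.

Algorithm~\ref{alg:refine} halves $\epsilon$. It applies shallow-cut rounding \citep{gls88} to the set of affine functions that are nonnegative on the features found so far.

\begin{algorithm}[t]
\caption{\refine}\label{alg:refine}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\nu$ and a frame $(V^-,f^-,p^-)$ of accuracy $2\epsilon$. Let $T=T_\epsilon$ and $\calY=\emptyset$.
\STATE\label{line:body} Identify an affine function $g$ with $(g(z),\nabla g)\in\R^m$, and let
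\[
\calC=\{g:\ -3/\epsilon\le g(z)\le1,\ \ \|\nabla g\|_2\le1/\epsilon,\ \ g(\hat y)\ge0\text{ for all }\hat y\in\calY\}.
\]
For $g$ uniform on $\calC$, let $\bar g=\E g$, let $u_1,\dots,u_m$ be the columns of $\Cov(g)^{1/2}$, and let $s(x)$ be the standard deviation of $g(x)$. The \emph{queries} are the $2m$ functions $\bar g\pm u_i/10$.
\FOR{each query $q$, repeated $\iota$ times}
\STATE Perform a \emph{run} of $T$ \emph{steps}, one episode each, with observed vectors $\Phi_1,\dots,\Phi_T$. Follow a fresh planner with $c=\epsilon\nabla q$. As soon as $\sum_{i\le t}f^-(\Phi_i)\ge100\kappa^2T$, play $p^-_z$ in all remaining steps.
\STATE\label{line:test} Let $\hat y=\frac1T\sum_t\Phi_t$. If $\bar g(\hat y)\le s(\hat y)/5$, add $\hat y$ to $\calY$, attach to it the uniform mixture of the run's policies, and go to Line~\ref{line:body}.
\ENDFOR
\STATE Let $\calH=\{x:\ q(x)+\bar g(x)\ge0\text{ for all queries }q\}$. If $\nu(\calH)\le5/6$, \textbf{return} the \emph{cut} $\calH$.
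\STATE \textbf{Return} the frame of accuracy $\epsilon$ with $V=\kappa^{-1}\Cov(\nabla g)^{-1/2}$ and $f=\bar g$. The policy $p_y$ mixes the attached policies with the coefficients of the point of $\conv\calY$ nearest to $y$.
\end{algorithmic}
\end{algorithm}

Let $x_t\in\calX$ be the expected feature of the policy in step $t$ of a run. We call an execution of \refine{} \emph{typical} if two conditions hold. First, every run satisfies $\|\sum_{i\le t}(\Phi_i-x_i)\|_2\le\iota\sqrt T$ for all $t\le T$. Second, whenever all $\iota$ runs of a query are completed, the planner's steps have total regret at most $2R$ in one of them. The next lemma is proved in Appendix~\ref{app:refine}.

\begin{lemma}\label{lem:refine}
Let $\epsilon\le\frac12$ and $T_\epsilon\le N$. Then \refine{} performs at most $2m^2\iota^2$ runs, and a returned frame has $\|v_i\|_2\le6$. If the input frame is valid and the execution is typical, then
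\begin{itemize}
\item[\textup{(a)}] every run satisfies $\sum_{t=1}^T\|(V^-)^{-1}(x_t-z)\|_1\le DT$;
\item[\textup{(b)}] a returned cut contains $\calX+\rho\Ball$, and a returned frame is valid.
\end{itemize}
\end{lemma}

\subsection{Algorithm: Exponential Weights with Betting}
Algorithm~\ref{alg:main} runs \refine{} in the background. It uses \emph{bettors} (Lemma~\ref{lem:bet}), which choose vectors $w_k$ with $\|w_k\|_1\le1$ from the past loss estimates $\hl_k$. A bettor with horizon $t_0$ loses at most $1/K$, and it gains whatever part of $\|\sum_k\hl_k\|_\infty$ exceeds $n\iota\sqrt{t_0}$. The steps of \refine{} are placed in \emph{side episodes} by one of two schedules.

\paragraph{Oblivious schedule.} Each run is given a \emph{slot}, which lasts for the next $(\Gamma+1)T$ side episodes. Draw $o$ uniformly from $\{0,\dots,\Gamma T-1\}$ and execute the run in side episodes $o+1,\dots,o+T$ of the slot. The outcome is used only when the slot ends. Set $w_k''=0$.

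\paragraph{Adaptive schedule.} Each side episode executes the next step with probability $1/W$. A \emph{window} consists of the episodes during which a given step is pending, including the one that executes it. The policy of the step is fixed when its window opens. In each window, a fresh bettor with horizon $\min\{\iota W,K\}$ supplies $w_k''$. Outside windows, $w_k''=0$.

\medskip
Let $Q=2m^2\iota^3$ and $\Gamma=48DQ$. Let $b=200\kappa^2\iota^2Q\Gamma WR$, and add $QDNn\iota^{3/2}/\sqrt W$ to $b$ under the adaptive schedule. The remaining parameters are
\[
G=700n\Lambda\iota b,\qquad B=2\Lambda\iota G,\qquad\beta=2\Lambda\iota b,\qquad\eta=\frac{G}{432B^2},\qquad\delta=2\eta\beta .
\]

\begin{algorithm}[t]
\caption{Exponential Weights with Betting}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $Z_1=0$ and $\calO_1=2\Ball$. Stop as soon as $K$ episodes have been played.
\FOR{epoch $j=1,2,\dots$}
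\STATE Let $\nu_j$ have density proportional to $e^{-\ip{Z_j}{x}}$ on $\calO_j$, with mean $z=z_j$ and covariance $\Sigma_j$. Take the trivial frame and let $\calO_{j+1}=\calO_j$.
\STATE\label{line:stage} Begin a \emph{stage} with the current frame, of accuracy $2\epsilon$. Start a bettor with horizon $K$, which supplies $w_k'$. If $T_\epsilon\le N$, start \refine.
\FOR{each episode $k$}
\STATE Let $V_k=V$, $w_k=(w_k'+w_k'')/2$ and $\hl_k=0$. Choose one of three types uniformly.\\
\emph{Probe:} draw $i\in[n]$ and $\varsigma\in\{\pm1\}$ uniformly, play $p_{z+\varsigma v_i}$, observe the loss $\ell$, and set $\hl_k=3n\varsigma\ell e_i$.\\
\emph{Bet:} play $p_{z+\mathrm{sign}(w_{k,i})v_i}$ with probability $|w_{k,i}|$ for each $i$, and $p_z$ otherwise.\\
\emph{Side:} execute a step of \refine{} if one is scheduled, and play $p_z$ otherwise.
\STATE If the sum of $\hl$ over the stage has $\|\cdot\|_\infty\ge G$, end the epoch with a \emph{win}.
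\STATE If \refine{} returns a cut $\calH$, let $\calO_{j+1}=\calO_j\cap\calH$ and end the epoch.
\STATE If \refine{} returns a frame, adopt it and go to Line~\ref{line:stage}.
\ENDFOR
\STATE Let $\hat L_j=\sum_{k\text{ in epoch }j}V_k^{-1}\hl_k$ and $Z_{j+1}=(1-\delta)Z_j+\eta\hat L_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two degenerate cases arise only on the failure event of the analysis. If $\calY$ is empty when a frame is returned, its policies are arbitrary. A cut that would leave $\calO_{j+1}$ without interior is not applied.

\subsection{Regret Guarantee}
The following theorem is proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:upper}
Let $\calP$ be any class of transitions.
\begin{itemize}
\item[\textup{(a)}] Given a $(K,R)$-planner with $R\ge\sqrt K$, Algorithm~\ref{alg:main} with the oblivious schedule has $\calR_K=\otil(n^{22}R)$ against oblivious adversaries.
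\item[\textup{(b)}] Given an $(N,R)$-planner with $N=\lceil K/W\rceil$ and $R\ge\sqrt N$, Algorithm~\ref{alg:main} with the adaptive schedule has $\calR_K=\otil\big(n^{22}(WR+KW^{-3/2})\big)$ against adaptive adversaries.
\end{itemize}
\end{theorem}

If $R=O(N^\alpha)$, the choice $W=K^{2(1-\alpha)/(5-2\alpha)}$ makes both terms in (b) of order $K^{(2+\alpha)/(5-2\alpha)}$, which matches Theorem~\ref{thm:lower}. In particular, the minimax regret on $\calP_{1/2}$ is $\otil(\sqrt K)$ against oblivious adversaries and $\widetilde\Theta(K^{5/8})$ against adaptive ones.

Part (a) transfers any regret bound for fixed losses. With the planner of \citet{jin20}, it recovers $\sqrt K$ regret in linear MDPs. We give one example beyond linear transitions, in a setting close to that of \citet{lwz25b}. For $c=(c_1,\dots,c_H)\in\Ball$, define the reward $r^c_h(s,a)=\frac1{2H}(1-\ip{\phi(s,a)}{c_h})$.

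\begin{corollary}
Suppose that every $P\in\calP$ has coverability coefficient at most $C_{\rm cov}$. Suppose also that for each $c$ the learner knows a class of at most $F$ value functions that is Bellman complete for $(P,r^c)$, for all $P\in\calP$. Then regret $\otil\big(\poly(d,H)\sqrt{C_{\rm cov}K\log(2F)}\big)$ is achievable against oblivious adversaries.
\end{corollary}
\begin{proof}
Under these hypotheses, \citet[Theorem~1]{xie23} show that GOLF has, with probability $1-1/K$, regret $O\big(H\sqrt{C_{\rm cov}K\log(K^2HF)\log K}\big)$ for the reward $r^c$. Since $\ip c\Phi=\sqrt H-2\sqrt H\sum_hr_h^c$, this gives a planner. Apply Theorem~\ref{thm:upper}(a).
\end{proof}

\section{Conclusion}
For linear losses and an oblivious adversary, $\sqrt K$ regret requires nothing of the transition beyond $\sqrt K$ regret for fixed losses. For an adaptive adversary, the best rate that follows from the same assumption is $K^{5/8}$. It remains open which structural conditions close this gap, and how the overhead of the reduction should depend on the dimension.

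\appendix
\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
Let $c=(c_1,c_2)\in\Ball$ be the announced loss. If $|c_2|\ge\Delta$, then $|c_2|\ge c_1\Delta$, so one of $\oplus,\ominus$ is optimal and the learner plays it. If $|c_2|<\Delta$, all policies have losses within $2\Delta$ of each other. The learner then plays the next link or, once it knows $a_{M+1}$, the best of $\oplus,\ominus,a_{M+1}$. Only links incur regret, so the total is at most $2\Delta\min\{N,M\}\le2N^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the signs and the list $a_2,\dots,a_{M+1}$ uniformly and independently. By averaging, it suffices to bound the expected regret against $a_{M+1}$.

\paragraph{Removing lucky guesses.} Consider a modified game in which playing $a_j$, with $j$ larger than the frontier $i$, leads to the null state. Given the learner's history in this game, $a_{i+1},\dots,a_{M+1}$ are uniform distinct addresses outside $\{a_1,\dots,a_i\}$. An episode hits one of them with probability at most $M/(2K^3-M)\le K^{-2}$. The two games agree until the first hit, so they can be coupled to agree with probability at least $1-1/K$. Regret lies in $[-K,K]$, so their expected regrets differ by at most $2$. We now analyze the modified game.

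\paragraph{The posterior.} We claim that when the frontier is $i\le M$, the conditional mean of $\sigma_i$ given the history is $\mu_i$. This holds when the frontier reaches $i$, because nothing has depended on $\sigma_i$ yet. If it holds before episode $k$ and $|\mu_i|<1$, then \eqref{eq:adv} gives
\[
\Pr(\sigma_i=\sigma,\ \xi_k=\xi\mid\text{history})=\frac{1+\sigma(\mu_i+\xi/r)}4 .
\]
So $\xi_k$ is uniform, the new conditional mean is $\mu_i+\xi_k/r$, and $\E[\sigma_i\xi_k\mid\text{history}]=1/r$. Actions other than $a_i$ reveal nothing further about $\sigma_i$, which proves the claim.

\paragraph{The regret.} Call an episode \emph{early} if the learner plays the frontier link while $|\mu_i|<1$. Given the history, the learner's action is independent of $(\sigma_i,\xi_k)$. Every action other than the frontier link has a feature determined by the history, and $\xi_k$ has conditional mean zero. Hence the expected regret equals
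\begin{equation}\label{eq:lbreg}
\frac\Delta2\,\E[\text{number of episodes that miss the goal}]+\frac1{2r}\,\E[\text{number of early episodes}] .
\end{equation}
In each episode, $r^2\sum_i\mu_i^2$ grows by at most $1$ in conditional expectation. So the expected number of links that ever have $|\mu_i|=1$ is at most $K/r^2\le M/4$. Every other link that the frontier passes accounts for an early episode.

Let $p$ be the probability that the frontier reaches $M+1$. If it does not, every episode misses the goal. So if $p\le\frac12$, then \eqref{eq:lbreg} is at least $\Delta K/4$. If $p>\frac12$, the expected number of early episodes is at least $M/2-M/4$. Since $r\le3\sqrt{K/M}$, \eqref{eq:lbreg} is then at least $M^{3/2}/(24\sqrt K)$. Finally, $K^{3/(5-2\alpha)}\le M\le2K^{3/(5-2\alpha)}$ gives
\[
\Delta K\ge\tfrac12K^{\frac{2+\alpha}{5-2\alpha}}\qquad\text{and}\qquad M^{3/2}/\sqrt K\ge K^{\frac{2+\alpha}{5-2\alpha}}.\qedhere
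\]
\end{proof}

\section{Omitted Details in Section~\ref{sec:upper}}

\subsection{Frame Refinement}\label{app:refine}
\begin{proof}[Proof of Lemma~\ref{lem:refine}]
We have $\epsilon\ge1/K$ because $1/\epsilon\le T\le K$. All points of $\calX$ and $\calY$ are within distance $3$ of $z$. Thus $\calC$ always contains the constant functions $0$ and $1$, as well as
\[
\calC_0=\{g:\ \tfrac12\le g(z)\le1,\ \|\nabla g\|_2\le\tfrac16\}.
\]
By Lemma~\ref{lem:lc}(c), the queries lie in $\calC$. By the same lemma and $0\in\calC$, every linear functional of $g$ is bounded on $\calC$ by $2(m+1)=\kappa$ times its standard deviation. Also $s(x)^2=\sum_iu_i(x)^2$. So for all $x$, all $g\in\calC$ and all queries $q$,
\begin{equation}\label{eq:basic}
|g(x)|\le\kappa s(x),\qquad s(x)\ge1/\kappa,\qquad|q(x)-\bar g(x)|\le s(x)/10 .
\end{equation}
For a returned frame, $\ip{\nabla g}{v_i}$ has standard deviation $1/\kappa$. Therefore
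\begin{equation}\label{eq:vi}
|\ip{\nabla g}{v_i}|\le1\quad\text{for all }g\in\calC ,
\end{equation}
and $\calC_0\subseteq\calC$ gives $\|v_i\|_2\le6$.

\paragraph{Number of runs.} By Lemma~\ref{lem:lc}(a), each addition to $\calY$ multiplies the volume of $\calC$ by at most $5/6$. The initial volume is at most $(8/\epsilon)^m$ times that of $\calC_0$. So Line~\ref{line:body} is executed at most $1+6m\ln(8K)\le m\iota$ times, and each execution is followed by at most $2m\iota$ runs.

\medskip
From now on, assume that the input frame is valid and the execution is typical. Since $\sqrt T\le R$, every run satisfies
\begin{equation}\label{eq:noise}
\Big\|\sum_{i\le t}(\Phi_i-x_i)\Big\|_2\le\iota R\le\frac{\epsilon T}{20\kappa}\quad\text{for all }t\le T .
\end{equation}
In particular, each $\hat y$ is within $\epsilon$ of the feature of its attached policy. Let $\tau$ be the number of planner steps in a run. For $t>\tau$, (F1) gives $\|x_t-z\|_2\le4\kappa\epsilon$.

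\paragraph{Showing (a).} We have $\sum_{t<\tau}f^-(\Phi_t)<100\kappa^2T$, so \eqref{eq:noise} gives $\sum_{t<\tau}f^-(x_t)\le(100\kappa^2+1)T$. Also $f^-(x_\tau)\le1+\frac3{2\epsilon}\le T$, and $f^-(x_t)\le1+2\kappa$ for $t>\tau$. Hence $\sum_tf^-(x_t)\le200\kappa^2T$, and (F2) gives (a).

\paragraph{The final queries are nonnegative on $\calX$.} Suppose that $\min_\calX q<0$, and take a run for $q$ in which the planner's regret is at most $2R$. We show that $q(\hat y)\le s(\hat y)/10$. By \eqref{eq:basic}, this run then triggers Line~\ref{line:test}, so $q$ is not a final query.

The regret bound gives $\sum_{t\le\tau}q(x_t)\le2R/\epsilon\le T/(20\kappa)$. If $\tau=T$, then \eqref{eq:noise} and \eqref{eq:basic} give $q(\hat y)\le1/(10\kappa)\le s(\hat y)/10$.

If $\tau<T$, then $q(x_t)\le1+4\kappa$ for $t>\tau$, so $q(\hat y)\le5\kappa$. The stopping rule, \eqref{eq:noise} and $f^-\ge0$ on $\calX$ give $f^-(\hat y)\ge100\kappa^2-1$. The function $(f^-+1)/2$ belongs to $\calC$, because $f^-$ is $\frac1{2\epsilon}$-Lipschitz, $f^-(z)\le1$, and the points of $\calY$ are within $\epsilon$ of $\calX$. Its value at $\hat y$ is at least $50\kappa^2$. So \eqref{eq:basic} gives $s(\hat y)\ge50\kappa\ge10q(\hat y)$, as required.

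Thus $|u_i(x)|\le10\bar g(x)$ for all $i$ and all $x\in\calX$ when the loop ends. It follows that
\begin{equation}\label{eq:cert}
1/\kappa\le s(x)\le10\sqrt m\,\bar g(x)\quad\text{for all }x\in\calX .
\end{equation}
The set $\calY$ is nonempty at this point, since otherwise $\bar g$ would be a negative constant.

\paragraph{Showing (b) for a cut.} By \eqref{eq:cert}, each function $q+\bar g$ is at least $1/\Lambda$ on $\calX$. It is $2K$-Lipschitz, so it is nonnegative on $\calX+\rho\Ball$.

\paragraph{Showing (b) for a frame.} Here $\nu(\calH)>5/6$. By Lemma~\ref{lem:lc}(a), the functions $h_i^\pm=2\bar g\pm u_i/10$ satisfy
\[
\tfrac15\|\nabla h_i^\pm\|_\Sigma\le h_i^\pm(z)\le2 .
\]
Since $4\bar g=h_i^++h_i^-$ and $u_i=5(h_i^+-h_i^-)$, we get $\bar g(z)\ge0$ and $\|\nabla u_i\|_\Sigma\le100$. Lemma~\ref{lem:lc}(c) gives $\bar g(z)+s(z)\le1$. So $s(z)\le1$, and $|g(z)|\le\kappa$ for all $g\in\calC$.

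For (F3), note that $\Cov(\nabla g)=\sum_i\nabla u_i\nabla u_i^\top$. Hence $\|\Sigma^{1/2}V^{-1}\|_{\rm F}\le100\kappa\sqrt m$, and
\[
\|w\|_\Sigma\le100\kappa\sqrt{mn}\,\|Vw\|_\infty\le50\kappa^2\|Vw\|_\infty\le\Lambda\|Vw\|_\infty .
\]
For (F2), the first two conditions hold because $\bar g\in\calC$. The quantity $\|V^{-1}(x-z)\|_2$ is $\kappa$ times the standard deviation of $g(x)-g(z)$. So for $x\in\calX$, \eqref{eq:cert} gives
\[
\|V^{-1}(x-z)\|_1\le\kappa\sqrt n\,(s(x)+s(z))\le\kappa\sqrt n\,(1+\kappa)s(x)\le\Lambda\bar g(x).
\]
For (F1), suppose that $y$ is at distance $\lambda>0$ from $\conv\calY$. There is a unit vector $a$ such that $g(x)=(\ip a{x-y}-\lambda)/\epsilon$ is nonnegative on $\calY$. If $g(z)>1$, then $g/g(z)\in\calC$, and \eqref{eq:vi} gives $g(y)\ge0$, which is false. So $g(z)\le1$ and $g\in\calC$. Now \eqref{eq:vi} gives $-\lambda/\epsilon=g(y)\ge g(z)-1\ge-\kappa-1$. Therefore $\|\phi^{p_y}-y\|_2\le(\kappa+2)\epsilon\le2\kappa\epsilon$.
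\end{proof}

\subsection{Regret Analysis}\label{app:regret}
We may assume $G\le K$, since otherwise the theorem follows from $\calR_K\le2K$. Let $J\le K$ be the number of epochs, of which $J_{\rm win}$ end with a win and $J_{\rm cut}$ with a cut. Then $J_{\rm win}+J_{\rm cut}\ge J-1$. An epoch has at most $1+\log_2K\le\iota$ stages and hence at most $Q$ runs. Let $L_j$ be the sum of $\theta_k$ over epoch $j$. We define $\hat L_J$ and $Z_{J+1}$ for the last epoch by the same formulas as for the others.

Let $\E_k$ condition on $\theta_k$ and on everything that precedes the draw of the type of episode $k$. Let $\zeta_k=\max_y\|\phi^{p_y}-y\|_2\le9$ be the actual error of the current frame. Let $X_k=\ip{\theta_k}{\phi^{\pi_k}-z}$ if episode $k$ executes a step, and $X_k=0$ otherwise. By the definition of the three types,
\begin{equation}\label{eq:unbiased}
\|\E_k\hl_k-V_k\theta_k\|_\infty\le\zeta_k,\qquad
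\E_k\big[\ip{\theta_k}{\phi^{\pi_k}-z}-X_k\big]\le\tfrac13\ip{w_k}{V_k\theta_k}+\zeta_k .
\end{equation}
Combining these two bounds gives
\begin{equation}\label{eq:decomp}
\calR_K\le\E\Bigg[\underbrace{\max_{x\in\calX}\sum_{j}\ip{L_j}{z_j-x}}_{\textbf{ew}}
+\underbrace{\sum_k\Big(\tfrac16\ip{w_k'}{\hl_k}+2\zeta_k\Big)}_{\textbf{bet}}
+\underbrace{\sum_k\Big(X_k+\tfrac16\ip{w_k''}{\hl_k}\Big)}_{\textbf{explore}}\Bigg].
\end{equation}

\subsubsection{The Good Event}
A run never uses the adversary's losses. For the analysis, we complete every interrupted run with imaginary episodes drawn from $P$. Let $\calG$ be the event that the following statements hold.
\begin{itemize}
\item[(G1)] Every execution of \refine{} is typical.
\item[(G2)] For every interval $I\subseteq[K]$, the vectors $\sum_{k\in I}(\hl_k-\E_k\hl_k)$ and $\sum_{k\in I}(\ind\{k\text{ is side}\}-\frac13)V_k\theta_k$ have $\|\cdot\|_\infty\le n\iota\sqrt{|I|}$.
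\item[(G3)] Any $\iota$ consecutive episodes contain a side episode, and every window has at most $\iota W$ episodes.
\end{itemize}
A Euclidean martingale with $T$ increments of norm at most $2$ leaves the ball of radius $\iota\sqrt T$ with probability at most $2e^{-\iota^2/8}$ \citep[Theorem~3.5]{pinelis94}. The planner's regret has nonnegative increments and $T\le N$. So by Markov's inequality, its regret in a run exceeds $2R$ with conditional probability at most $\frac12$. This handles (G1). Statement (G2) follows from Azuma's inequality, and (G3) from geometric tails. A union bound gives $\Pr(\calG^c)\le(2nK)^{-10}$ for large $C$. The three terms in \eqref{eq:decomp} and $JG$ are always $O(nK^2)$ in absolute value, so $\calG^c$ contributes $O(1)$ to each expectation below.

\begin{lemma}\label{lem:good}
On $\calG$, all frames are valid, $\calX+\rho\Ball\subseteq\calO_j$ for all $j$, and the sum of $\zeta_k$ over any epoch is at most $b$. Moreover, every interval $I$ within a stage satisfies $\|\hl_I-V\theta_I\|_\infty\le2b$.
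\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:refine} by induction. In a stage whose frame has accuracy $2\epsilon$, we have $\zeta_k\le4\kappa\epsilon$ and $\epsilon T_\epsilon\le21\kappa\iota R$. By (G3), a run occupies at most $2\iota\Gamma WT_\epsilon$ episodes under either schedule. So it contributes at most $168\kappa^2\iota^2\Gamma WR$ to $\sum\zeta_k$. An epoch has at most one stage with $T_\epsilon>N$, and that stage contributes at most $4\kappa\epsilon K\le84\kappa^2\iota WR$. The total is at most $b$. The last claim follows from \eqref{eq:unbiased} and (G2), because $WR\ge\sqrt K$ implies $n\iota\sqrt K\le b$.
\end{proof}

We will also use that, by the rule for wins, the sum of $\hl_k$ over any prefix of a stage has $\|\cdot\|_\infty\le G+3n\le2G$.

\subsubsection{Bounding the Exponential Weights Regret}
\begin{lemma}\label{lem:ew}
On $\calG$, \ $\textup{\textbf{ew}}\le\frac n\eta\ln\frac2\rho+J\big(\frac G{24}+13n\beta\big)-\frac G6J_{\rm cut}$.
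\end{lemma}
\begin{proof}
Applying (F3) and Lemma~\ref{lem:good} to each stage gives $\|\hat L_j\|_{\Sigma_j}\le B$ and $\|\hat L_j-L_j\|_{\Sigma_j}\le\beta$. For $x\in\calX$, Lemma~\ref{lem:homothety}(a) and $\delta=2\eta\beta$ give
\begin{equation}\label{eq:onestep}
\eta\ip{L_j}{z_j-x}\le\eta\ip{\hat L_j}{z_j-x}+\eta\beta\|x-z_j\|_{\Sigma_j^{-1}}\le\ip{Z_{j+1}-Z_j}{z_j-x}+9n\eta\beta .
\end{equation}
Define $F_j(x)=\sum_{i<j}\ip{Z_{i+1}-Z_i}{z_i-x}$ and $\Psi_j=\int_{\calO_j}e^{F_j}$. Then $\nu_j$ has density $e^{F_j}/\Psi_j$. We have $3\eta B\le\frac12$ and $3\delta\le\frac12$. H\"older's inequality with three equal exponents, Lemma~\ref{lem:lc}(b) and Lemma~\ref{lem:homothety}(b) give
\begin{align*}
\frac{\Psi_{j+1}}{\Psi_j}&=\E_{Y\sim\nu_j}\Big[\ind\{Y\in\calO_{j+1}\}\,e^{-\eta\ip{\hat L_j}{Y-z_j}}\,e^{\delta\ip{Z_j}{Y-z_j}}\Big]\\
&\le\nu_j(\calO_{j+1})^{1/3}\exp\big(18\eta^2B^2+2n\delta\big).
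\end{align*}
After a cut, the first factor is at most $(5/6)^{1/3}\le e^{-1/18}$. Since $F_{J+1}$ is affine and $x+\rho\Ball\subseteq\calO_{J+1}$, Jensen's inequality gives $\Psi_{J+1}/\Psi_1\ge(\rho/2)^ne^{F_{J+1}(x)}$. Summing \eqref{eq:onestep} yields
\[
\textbf{ew}\le\frac n\eta\ln\frac2\rho+J(18\eta B^2+13n\beta)-\frac{J_{\rm cut}}{18\eta}.
\]
It remains to note that $18\eta B^2=G/24$ and $1/(18\eta)\ge G/6$.
\end{proof}

\subsubsection{Bounding the Exploration Cost}
This is the only step in which the two kinds of adversary are treated differently.

\begin{lemma}\label{lem:explore}
In both parts of Theorem~\ref{thm:upper}, \ $\E[\textup{\textbf{explore}}]\le\frac G{24}\E[J]+O(1)$.
\end{lemma}
\begin{proof}
For step $t$ of a run, let $\lambda_t=\|V^{-1}(x_t-z)\|_1$, where $V$ belongs to the frame in use. On $\calG$, Lemma~\ref{lem:refine}(a) gives $\sum_t\lambda_t\le DT$.

\paragraph{Oblivious adversary.} Consider one slot, and let $k_1<\dots<k_l$ be its side episodes that occur before the epoch ends. Condition on the history before the slot, on the complete run, and on the types and probe outcomes in the slot. The losses are fixed, and the outcome of the run is not used within the slot. So these data determine $l$ and $k_1,\dots,k_l$, and the offset $o$ is independent of them. The conditional expectation of $\sum X_k$ over the slot is therefore
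\[
\frac1{\Gamma T}\sum_{t=1}^T\Big\langle\sum_{i=t}^{\min\{t+\Gamma T-1,\,l\}}\theta_{k_i},\ x_t-z\Big\rangle
\le\frac{\sum_t\lambda_t}{\Gamma T}\,\max_I\Big\|\sum_{k\in I,\ k\text{ side}}V\theta_k\Big\|_\infty ,
\]
where $I$ ranges over the intervals in the slot. We have $\|\hl_I\|_\infty\le4G$. On $\calG$, Lemma~\ref{lem:good} and (G2) bound the maximum by $(4G+2b)/3+b\le2G$. So the conditional expectation is at most $2DG/\Gamma=G/(24Q)$ on $\calG$, and it is always at most $3K$. There are at most $\min\{QJ,K\}$ nonempty slots, which gives the claim.

\paragraph{Adaptive adversary.} In the window $I$ of step $t$, we have $\E_kX_k=\frac1{3W}\ip{\theta_k}{x_t-z}$. So $\E[\textbf{explore}]$ is the expected sum over all windows of
\[
U_I=\frac1{3W}\ip{\theta_I}{x_t-z}+\frac16\sum_{k\in I}\ip{w_k''}{\hl_k}.
\]
Work on $\calG$ and let $b'=n\iota\sqrt{\iota W}$. By Lemma~\ref{lem:bet}, the second term of $U_I$ is at most $\frac1{6K}-\frac16(\|\hl_I\|_\infty-b')_+$. If $\lambda_t\le W/2$, then \eqref{eq:unbiased}, (G2) and (G3) bound the first term by
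\[
\frac{\lambda_t}{3W}\big(\|\hl_I\|_\infty+b'+\zeta_I\big)\le\frac16\big(\|\hl_I\|_\infty-b'\big)_++\frac{\lambda_tb'}W+\frac{\zeta_I}6 .
\]
If $\lambda_t>W/2$, the first term is at most $|I|/W\le\iota\le\lambda_tb'/W$. In both cases,
\[
U_I\le\frac{\lambda_tb'}W+\frac{\zeta_I}6+\frac1{6K}.
\]
The sum over an epoch is at most $QDNb'/W+b/6+1\le2b\le G/24$.
\end{proof}

\subsubsection{Finishing up}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:bet} to each stage. Together with Lemma~\ref{lem:good}, this shows that on $\calG$,
\[
\textbf{bet}\le1+2bJ-\frac{G-b}6J_{\rm win}\le1+3bJ-\frac G6J_{\rm win}.
\]
By the choice of $G$, we have $13n\beta+3b\le29n\Lambda\iota b\le G/24$. Substituting this and Lemmas~\ref{lem:ew} and~\ref{lem:explore} into \eqref{eq:decomp} gives
\[
\calR_K\le\frac n\eta\ln\frac2\rho+\E\Big[\frac G8J-\frac G6(J-1)\Big]+O(1)\le\frac n\eta\ln\frac2\rho+\frac G6+O(1).
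\]
Since $1/\eta=1728\Lambda^2\iota^2G$, the right side is $\otil(n^{11}b)$. Under the oblivious schedule, $b=\otil(n^{11}R)$. Under the adaptive schedule, $N\le2K/W$ gives $b=\otil\big(n^{11}(WR+KW^{-3/2})\big)$.
\end{proof}

\section{Auxiliary Lemmas}
\subsection{Log-Concave Distributions}
\begin{lemma}\label{lem:lc}
Let $Y$ have a log-concave density on $\R^l$ with mean $z$ and covariance $\Sigma$.
\begin{itemize}
\item[\textup{(a)}] If $h$ is affine and nonconstant with $h(z)\le\frac15\|\nabla h\|_\Sigma$, then $\Pr(h(Y)\ge0)\le\frac56$.
\item[\textup{(b)}] If $\|w\|_\Sigma\le\frac12$, then $\E e^{\ip w{Y-z}}\le e^{6\|w\|_\Sigma^2}$.
\item[\textup{(c)}] If $Y$ is uniform on a convex body, then the body contains $\{x:\|x-z\|_{\Sigma^{-1}}\le1\}$ and is contained in $\{x:\|x-z\|_{\Sigma^{-1}}\le l+1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (c) follows from \citet[Theorem~4.1]{kls95}. A real log-concave variable $U$ with mean $0$ and variance $1$ satisfies $\Pr(U\le0)\ge1/e$, has density at most $1$, and satisfies $\Pr(|U|>t)\le e^{1-t}$ \citep[Lemmas~5.4, 5.5 and~5.7]{lv07}. Apply these facts to one-dimensional marginals of $Y$. Part (a) follows from $\Pr(U<-\frac15)\ge\frac1e-\frac15\ge\frac16$. For (b), the tail bound gives $\E|U|^p\le e\,p!$, so $\E e^{aU}\le1+e\sum_{p\ge2}|a|^p\le e^{6a^2}$ for $|a|\le\frac12$.
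\end{proof}

The next lemma collects known properties of exponential weights. A version of (a) is used by \citet{lwzhou26}.
\begin{lemma}\label{lem:homothety}
Let $Y$ have density proportional to $e^{-\ip Zy}$ on a convex body $\calO\subset\R^n$, with mean $z$ and covariance $\Sigma$. Then
\begin{itemize}
\item[\textup{(a)}] $\|x-z\|_{\Sigma^{-1}}\le2\ip Z{x-z}+9n$ for all $x\in\calO$;
\item[\textup{(b)}] $\E e^{t\ip Z{Y-z}}\le(1-t)^{-n}\le e^{2nt}$ for $0\le t\le\frac12$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let $\|w\|_\Sigma=1$. Restrict the integral that defines $\E e^{\ip w{Y-z}/2}$ to $(x+\calO)/2\subseteq\calO$ and change variables. With Lemma~\ref{lem:lc}(b) and Jensen's inequality, this gives
\begin{align*}
e^{3/2}&\ge2^{-n}\,\E\exp\Big(\tfrac12\big\langle w,\tfrac{x+Y}2-z\big\rangle-\tfrac12\ip Z{x-Y}\Big)\\
&\ge2^{-n}\exp\Big(\tfrac14\ip w{x-z}-\tfrac12\ip Z{x-z}\Big).
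\end{align*}
Take logarithms, maximize over $w$, and use $6+4n\ln2\le9n$. For (b), the inclusion $z+(1-t)(\calO-z)\subseteq\calO$ gives $\int_\calO e^{-(1-t)\ip Z{y-z}}dy\le(1-t)^{-n}\int_\calO e^{-\ip Z{y-z}}dy$.
\end{proof}

\subsection{Betting}
The bettor is the Prod algorithm \citep{cms07} with a skewed prior, as in \citet{evendar08}.
\begin{lemma}\label{lem:bet}
For $1\le t_0\le K$, there is a rule that chooses $w_k$ with $\|w_k\|_1\le1$ from $\hl_1,\dots,\hl_{k-1}$ and has the following property. If $\|\hl_k\|_\infty\le3n$ for all $k$, then for every $t\le t_0$,
\[
\sum_{k\le t}\ip{w_k}{\hl_k}\le\frac1K-\Big(\Big\|\sum_{k\le t}\hl_k\Big\|_\infty-n\iota\sqrt{t_0}\Big)_+ .
\]
\end{lemma}
\begin{proof}
Let $\gamma=1/(6n\sqrt{t_0})$ and $\omega=\gamma/(4nK)$. Give each of the vectors $\pm e_i$ the initial weight $\omega$, and give the zero vector the weight $1-2n\omega$. Let $w_k$ be their weighted average. After round $k$, multiply the weight of each vector $v$ by $1-\gamma\ip v{\hl_k}\ge\frac12$.

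The total weight after $t$ rounds is $\prod_k(1-\gamma\ip{w_k}{\hl_k})\le\exp(-\gamma\sum_k\ip{w_k}{\hl_k})$. It is at least $1-2n\omega\ge e^{-\gamma/K}$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$, it is also at least $\omega\exp(\gamma\|\sum_k\hl_k\|_\infty-\frac14)$. The claim follows from these two lower bounds and $(\frac14+\ln\frac1\omega)/\gamma\le n\iota\sqrt{t_0}$.
\end{proof}

\end{document}
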